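# On Compressed Truth Tables and OBDD Refutations in Deep Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal deep inference system KS polynomially simulates truth tables. We ask whether it still does so when each column of the table is stored as an ordered binary decision diagram (OBDD), in a common variable order, and we show that it does at quasipolynomial cost.

The construction also turns algorithms into proofs. Suppose that a deterministic algorithm, given any assignment to the $n$ variables of a CNF, finds a falsified clause using $p$ passes in one fixed order and $s$ bits of memory. Then the negation of the CNF has a KS proof of size polynomial in $n^{ps}$ and the size of the CNF.

As consequences, KS quasipolynomially simulates two OBDD systems over a single variable order: tree-like refutations with conjunction and weakening, and dag-like refutations with conjunction alone. It also quasipolynomially simulates tree-like cutting planes with polynomially bounded coefficients.

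## 1. Introduction

Deep inference allows rules to be applied anywhere inside a formula. Its standard propositional system, SKS [BT01], is polynomially equivalent to Frege systems [BG09]. Cuts can be eliminated from it in quasipolynomial time, provided that one keeps *cocontraction*, the rule that copies a formula [Jeř09, BGGP16]. Removing cocontraction as well leaves the minimal system KS, whose strength is harder to describe.

Das [Das15] gave a method for finding short KS proofs. One first writes a proof with cocontraction, and then removes that rule at a cost governed by the number of paths in the proof's *atomic flow*. He obtained polynomial simulations of truth tables and tree-like Resolution, and polynomial-size proofs of the functional and onto pigeonhole principles. Quasipolynomial-size proofs of the unrestricted principle were obtained by implementing merge-sort on threshold formulae [Das14]. A more general source of quasipolynomial-size KS proofs is positive bounded arithmetic with polynomial induction [Das16].

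The simulation of truth tables serves in [Das15] as a first exercise, and it gives short proofs only for formulae with very few variables. Truth tables, however, need not be written out. Following Bryant [Bry86], one can store the column of each subformula as an OBDD, often with an exponential saving. This suggests a question that does not seem to have been considered.

**Question 1.1.** Does KS simulate truth tables whose columns are stored as OBDDs in a common variable order?

We show that it does, quasipolynomially. The truth table proofs of [Das15] multiply out the formula $\bigwedge_i[x_i\vee\bar x_i]$ completely, and then collapse each row onto the conclusion. We multiply it out only partially, keeping together those rows that the diagrams consulted so far have not distinguished. All copying still precedes all contraction, so the flows are as simple as those for ordinary truth tables.

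In Sects. 3 and 4 we prove a general upper bound, Thm. 4.2, for any formula whose disjuncts can be chosen by consulting a few small diagrams in a common order. Its hypothesis is semantic: the choices must be correct, but no proof of their correctness is required.

In Sect. 5 we answer Question 1.1. If a tautology $\tau$ in $n$ variables has a table of diagrams of width $W$, then it has a KS proof of size $n^{O(\log|\tau|\cdot\log W)}$. For uncompressed tables the same construction is polynomial.

In Sect. 6 we obtain the bound for multi-pass algorithms and the simulations stated in the abstract. OBDD refutations were introduced in [AKV04]; see [BIKS18, BM26] for comparisons between their variants. We know of no earlier simulation in KS of an OBDD or cutting planes system. The quasipolynomial upper bound for the pigeonhole principle becomes a short example. We also show that the bound for algorithms does not extend to passes in two different orders, unless coNP is contained in nondeterministic quasipolynomial time.

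Several ingredients are borrowed. Our formulae for diagrams use Savitch's recursion [Sav70]. They generalise the divide-and-conquer counting formulae used in [AGG01, Das14], and are decomposable in the sense of [Dar01]. Recording several passes by their states at each position is standard for branching programs [BSSW98]. The balancing arguments follow [Spi71, IPU94]. What we add is that such a record can be extended by a further pass using distributivity alone (Lemma 3.5), and so without cut or contraction.

## 2. Deep inference, atomic flows and expansions

### 2.1. Deep inference

Formulae are built from literals $a,\bar a,\dots$ and the units $\top,\bot$ by $\wedge$ and $\vee$. We write $\bar A$ for the De Morgan dual of $A$, and $\xi\{A\}$ for $A$ placed in a context $\xi$. The *size* $|\cdot|$ of a formula or derivation counts its occurrences of literals and units. Logarithms are binary, and parameters whose logarithms occur in asymptotic bounds are taken to be at least 2.

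The system KS has the following rules, written with the premiss on the left:

$$
\mathsf{ai}{\downarrow}:\ \top\to a\vee\bar a,\qquad
\mathsf{aw}{\downarrow}:\ \bot\to a,\qquad
\mathsf{ac}{\downarrow}:\ a\vee a\to a,
$$

$$
\mathsf s:\ A\wedge[B\vee C]\to(A\wedge B)\vee C,\qquad
\mathsf m:\ (A\wedge B)\vee(C\wedge D)\to[A\vee C]\wedge[B\vee D].
$$

They are called identity, weakening, contraction, switch and medial. The system $\mathsf{KS}^+$ adds coweakening and cocontraction:

$$
\mathsf{aw}{\uparrow}:\ a\to\top,\qquad \mathsf{ac}{\uparrow}:\ a\to a\wedge a .
$$

Every system includes the rule $=$, generated by associativity, commutativity and the equations

$$
A\vee\bot=A,\qquad A\wedge\top=A,\qquad \top\vee\top=\top,\qquad \bot\wedge\bot=\bot.
$$

Derivations may be composed in sequence or joined by either connective. A *proof* is a derivation with premiss $\top$.

We use the following standard fact without further mention.

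**Proposition 2.1** ([BT01]; see [Das15, Sect. 2]). *Each of the generic rules $\bot\to A$, $A\vee A\to A$, $A\to\top$ and $A\to A\wedge A$ is derivable in polynomial time from $\mathsf s$, $\mathsf m$ and the corresponding atomic rule.*

### 2.2. Atomic flows

The *atomic flow* of a derivation [GG08] is the directed graph obtained by tracing its literal occurrences downwards. It has a node for each step of $\mathsf{ai}{\downarrow}$, $\mathsf{aw}{\downarrow}$, $\mathsf{ac}{\downarrow}$, $\mathsf{aw}{\uparrow}$ or $\mathsf{ac}{\uparrow}$. In a $\mathsf{KS}^+$ proof, an *open $\mathsf{ai}$-path* consists of an $\mathsf{ai}{\downarrow}$ node together with a directed path from each of its two edges to the conclusion.

**Theorem 2.2** ([Das15, Sect. 3]). *A $\mathsf{KS}^+$ proof $\Phi$ whose flow has $P$ open $\mathsf{ai}$-paths can be transformed into a KS proof of the same conclusion in time polynomial in $|\Phi|+P$.*

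### 2.3. Expansions

From now on we fix variables $x_1,\dots,x_n$, in this order, with $n\ge2$. Put

$$\varepsilon_n\equiv\bigwedge_{i=1}^n[x_i\vee\bar x_i].$$

**Definition 2.3.** An *expansion* $A\rightsquigarrow B$ of a unit-free formula is a sequence of the following rewriting steps, applied in any context and modulo associativity and commutativity:

$$
A\wedge[B\vee C]\ \rightsquigarrow\ (A\wedge B)\vee(A\wedge C),
\qquad
A\ \rightsquigarrow\ A\wedge A .
$$

A *collapse* is a derivation in $\{\mathsf{aw}{\downarrow},\mathsf{aw}{\uparrow},\mathsf{ac}{\downarrow},\mathsf s,\mathsf m\}$.

The next lemma isolates the form of the truth table proofs in [Das15].

**Lemma 2.4.** *Given an expansion $\varepsilon_n\rightsquigarrow E$ and a collapse $\Psi$ from $E$ to $\tau$, we can construct a KS proof of $\tau$ in time polynomial in $|E|+|\Psi|$.*

*Proof.* A distributivity step is derived by a generic cocontraction and two switches:

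$$
A\wedge[B\vee C]\ \to\ A\wedge A\wedge[B\vee C]\ \to\ A\wedge[(A\wedge B)\vee C]\ \to\ (A\wedge B)\vee(A\wedge C).
$$

Both kinds of rewriting step strictly increase size. The expansion therefore has at most $|E|$ steps, each on a formula of size at most $|E|$, and yields a derivation in $\{\mathsf{ac}{\uparrow},\mathsf s,\mathsf m\}$ of polynomial size. Precede it by $n$ identity steps and follow it by $\Psi$ to obtain a $\mathsf{KS}^+$ proof of $\tau$.

A directed path from an identity node to the conclusion passes through a literal occurrence of $E$. This occurrence determines the path. There are no contractions above $E$, so tracing it upwards involves no choice. There are no cocontractions below $E$, so neither does tracing it downwards. Hence there are at most $|E|^2$ open $\mathsf{ai}$-paths, and Thm. 2.2 applies. ∎

## 3. Formulae for decision diagrams

### 3.1. Diagrams and their formulae

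It is convenient to use layered diagrams with any number of outputs.

**Definition 3.1 (Diagrams).** A *diagram* $D$ consists of nonempty finite sets of *states* $Q_0,\dots,Q_n$ and transition functions

$$Q_{i-1}\times\{x_i,\bar x_i\}\to Q_i\qquad(1\le i\le n).$$

The set $Q_0$ contains only the *initial state*, and the members of $Q_n$ are the *outputs*. The *width* of $D$ is $\max_i|Q_i|$.

An *assignment* to an interval $I=\{i+1,\dots,k\}$ is a set containing exactly one of $x_j,\bar x_j$ for each $j\in I$. Reading its literals in order *leads* from each $p\in Q_i$ to a unique $q\in Q_k$. If some assignment leads from $p$ to $q$, we say that $q$ is *reachable* from $p$ over $I$. For an assignment $\alpha$ to all the variables, $D(\alpha)$ is the output to which $\alpha$ leads from the initial state.

The *product* $D\times D'$ runs both diagrams at once. We write its states as $pp'$.

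An OBDD with $m$ nodes that respects our order gives a diagram of width at most $m$, with outputs $0$ and $1$: a node that does not test the next variable simply persists to the next layer.

For $|I|\ge2$, let $I_0$ consist of the first $\lfloor|I|/2\rfloor$ elements of $I$, and let $I_1$ consist of the rest.

**Definition 3.2.** Whenever $q$ is reachable from $p$ over $I$, we define a formula $\langle p,q\rangle_I$. If $|I|=1$, it is the disjunction of the one or two literals that lead from $p$ to $q$. Otherwise

$$
\langle p,q\rangle_I\ \equiv\ \bigvee_r\big(\langle p,r\rangle_{I_0}\wedge\langle r,q\rangle_{I_1}\big),
$$

where $r$ ranges over the states that are reachable from $p$ over $I_0$ and from which $q$ is reachable over $I_1$. We omit $I$ when it is $\{1,\dots,n\}$.

All these disjunctions are nonempty, so the formulae are unit-free.

**Example 3.3.** For the *trivial diagram*, with one state in each layer, the formula for the whole interval is $\varepsilon_n$ up to bracketing. For a diagram that counts true variables, $\langle p,q\rangle_I$ is the divide-and-conquer formula stating that exactly $q-p$ variables of $I$ are true.

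For real $c\ge1$, define

$$
\beta(n,c)=\begin{cases}(8n/c)^c&\text{if }c\le n,\\ 8^n&\text{if }c>n.\end{cases}
$$

This function is nondecreasing in $c$, and $8n\le\beta(n,c)\le\min\{(8n)^c,8^n\}$.

**Lemma 3.4.** *In a diagram of width at most $2^c$, every formula $\langle p,q\rangle_I$ has size at most $\beta(n,c)^2$.*

*Proof.* Let $\ell_j$ be the largest size of such a formula with $|I|\le2^j$. Then $\ell_0\le2$. If $2\le|I|\le2^{j+1}$, the number of intermediate states $r$ is bounded both by the width and by the number of assignments to $I_0$. Hence

$$\ell_{j+1}\le2\cdot2^{\min\{c,2^j\}}\cdot\ell_j .$$

With $k=\lceil\log n\rceil$, this gives $\ell_k\le4n\cdot2^{\Sigma}$, where $\Sigma=\sum_{j<k}\min\{c,2^j\}$.

Since $2^j<n$ for $j<k$, we may assume $c\le n$. The terms with $2^j\le c$ sum to less than $2c$. There are at most $1+\log(n/c)$ other terms, each equal to $c$. Thus $2^\Sigma\le(8n/c)^c$, and the bound follows. ∎

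### 3.2. Refining and collapsing

The next lemma runs a second diagram along the formula of a first one. The order of the operations matters. We expand the left half, distribute over the states that it can reach, and only then expand the right half, separately for each such state.

**Lemma 3.5 (Refinement).** *Let $q$ be reachable from $p$ over $I$ in $D$, and let $p'$ be a state of $D'$ in the same layer as $p$. Then*

$$
\langle p,q\rangle_I\ \rightsquigarrow\ \bigvee_{q'}\langle pp',qq'\rangle_I ,
$$

*where $q'$ ranges over the states for which $qq'$ is reachable from $pp'$ over $I$ in $D\times D'$.*

*Proof.* We use induction on $|I|$. If $|I|=1$, the two sides are disjunctions of the same literals.

Otherwise, fix a disjunct of $\langle p,q\rangle_I$, with intermediate state $r$. Then

$$
\begin{aligned}
\langle p,r\rangle_{I_0}\wedge\langle r,q\rangle_{I_1}
&\rightsquigarrow \Big[\bigvee_{r'}\langle pp',rr'\rangle_{I_0}\Big]\wedge\langle r,q\rangle_{I_1}\\
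&\rightsquigarrow \bigvee_{r'}\Big(\langle pp',rr'\rangle_{I_0}\wedge\langle r,q\rangle_{I_1}\Big)\\
&\rightsquigarrow \bigvee_{r'}\Big(\langle pp',rr'\rangle_{I_0}\wedge\bigvee_{q'}\langle rr',qq'\rangle_{I_1}\Big)\\
&\rightsquigarrow \bigvee_{r'}\bigvee_{q'}\Big(\langle pp',rr'\rangle_{I_0}\wedge\langle rr',qq'\rangle_{I_1}\Big).
\end{aligned}
$$

The first step is the inductive hypothesis for $I_0$. The third is the inductive hypothesis for $I_1$, applied in the disjunct indexed by $r'$ with $D'$ starting from $r'$. The other two steps are distributivity. Every disjunction is nonempty, because the transition functions of $D'$ are total.

Now do this for every $r$. We obtain exactly one disjunct for each triple $(r,r',q')$ such that $rr'$ is reachable from $pp'$ over $I_0$ and $qq'$ is reachable from $rr'$ over $I_1$. Indeed, for any such triple, $r$ is one of the intermediate states of $\langle p,q\rangle_I$. Grouping the disjuncts by $q'$ gives the required formula. ∎

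**Lemma 3.6 (Extraction).** *Let $q$ be reachable from $p$ over $I$. Suppose that every assignment to $I$ leading from $p$ to $q$ contains the literal $a$. Then there is a collapse from $\langle p,q\rangle_I$ to $a$, of size polynomial in $|\langle p,q\rangle_I|$.*

*Proof.* If $|I|=1$, the formula is $a$ itself.

Otherwise the variable of $a$ lies in one half of $I$, say $I_0$; the other case is symmetric. Consider a disjunct with intermediate state $r$. Every assignment to $I_0$ leading from $p$ to $r$ extends to an assignment to $I$ leading from $p$ to $q$, and so contains $a$. By induction, $\langle p,r\rangle_{I_0}$ collapses to $a$. Coweakening takes $\langle r,q\rangle_{I_1}$ to $\top$, so the disjunct collapses to $a$. Finally, contract the resulting copies of $a$.

The construction visits each subformula occurrence at most once and spends polynomial size on it. ∎

## 4. Proofs from guides

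In this section we view a formula as a tree whose connectives have any positive arity. The bracketing is immaterial, by the rule $=$.

**Definition 4.1 (Guides).** A *guide* for a formula $\tau$ assigns to each $\vee$-node a diagram whose outputs are children of that node.

An assignment $\alpha$ *reaches* a node $\nu$ if, at every $\vee$-node that is a proper ancestor of $\nu$, the diagram outputs on $\alpha$ the child in the direction of $\nu$. The guide is *correct* if each leaf is true under every assignment that reaches it.

The *cost* of the guide is the maximum, over all branches of $\tau$, of the sum of the logarithms of the widths of the diagrams on that branch.

Thus a correct guide is a winning strategy in the evaluation game for $\tau$, in which each choice is made by reading the assignment once, in our fixed order.

**Theorem 4.2.** *If a formula $\tau$ in $x_1,\dots,x_n$ has a correct guide of cost at most $c$, where $c\ge1$, then $\tau$ has a KS proof of size*

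$$\big(|\tau|\cdot\beta(n,c)\big)^{O(1)} .$$

*The proof can be constructed in time polynomial in this bound and the size of the guide.*

*Proof.* For each node $\nu$, define a diagram $D_\nu$ and an output $q_\nu$ as follows.

- At the root, take the trivial diagram and its only output.
- A child of a $\wedge$-node inherits the diagram and output of its parent.
- If $\mu$ is a child of a $\vee$-node $\nu$ guided by $D'$, put $D_\mu=D_\nu\times D'$ and $q_\mu=q_\nu\mu$.

Then $D_\nu$ has width at most $2^c$, and $\alpha$ reaches $\nu$ exactly when $D_\nu(\alpha)=q_\nu$.

Call $\nu$ *live* if some assignment reaches it. For live $\nu$, let $G_\nu\equiv\langle p_\nu,q_\nu\rangle$, where $p_\nu$ is the initial state of $D_\nu$. Define

$$
E_\nu\equiv\begin{cases}
G_\nu&\text{if $\nu$ is a leaf},\\[2pt]
\bigwedge\{E_\mu:\mu\text{ a child of }\nu\}&\text{if $\nu$ is a $\wedge$-node},\\[2pt]
\bigvee\{E_\mu:\mu\text{ a live child of }\nu\}&\text{if $\nu$ is a $\vee$-node}.
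\end{cases}
$$

This is well defined: all children of a live $\wedge$-node are live, and a live $\vee$-node has a live child.

Let $\tau_\nu$ be the subformula at $\nu$. We show, by induction from the leaves, that $G_\nu\rightsquigarrow E_\nu$ and that $E_\nu$ collapses to $\tau_\nu$.

1. *Leaves.* Here $G_\nu\equiv E_\nu$. As $\nu$ is live and the guide is correct, $\tau_\nu$ is not $\bot$. If it is $\top$, use coweakening. If it is a literal, then it belongs to every assignment leading from $p_\nu$ to $q_\nu$, and Lemma 3.6 applies.

2. *Conjunctions.* Every child $\mu$ has $G_\mu\equiv G_\nu$. Copy $G_\nu$ once for each child and expand the copies by the inductive hypothesis. For the collapse, take the conjunction of the collapses for the children.

3. *Disjunctions.* Apply Lemma 3.5 to $D_\nu$ and the diagram guiding $\nu$, from their initial states. This expands $G_\nu$ to the disjunction of the $G_\mu$ over the live children $\mu$. Continue by the inductive hypothesis. For the collapse, take the disjunction of the collapses for the live children, and introduce the other children by weakening.

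At the root, $G_\nu$ is $\varepsilon_n$. We therefore have an expansion $\varepsilon_n\rightsquigarrow E$ and a collapse from $E$ to $\tau$. By Lemma 3.4, $|E|\le|\tau|\cdot\beta(n,c)^2$, and the collapse has size polynomial in this bound. Lemma 2.4 now gives the KS proof.

For the time bound, only states reachable from the initial state of $D_\nu$ need be constructed. Each layer has at most $\min\{2^c,2^n\}\le\beta(n,c)$ of them. The remaining steps are explicit recursions on the formulae constructed. ∎

## 5. Compressed truth tables

**Definition 5.1.** Let $\tau$ have binary connectives. A *table of width $W$* for $\tau$ assigns to each subformula a diagram of width at most $W$ that computes its truth value.

Evaluating $\tau$ bottom-up with OBDDs in one order produces such a table, with $W$ at most the size of the largest OBDD encountered. An ordinary truth table gives one with $W\le2^n$.

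**Theorem 5.2.** *If a tautology $\tau$ in $n$ variables has a table of width $W$, then it has a KS proof of size*

$$
\big(|\tau|\cdot\beta(n,c)\big)^{O(1)},\qquad\text{where }c=O(\log|\tau|\cdot\log W).
$$

*This is at most $n^{O(\log|\tau|\cdot\log W)}$, and also at most $(|\tau|\cdot2^n)^{O(1)}$. The proof can be constructed in time polynomial in the displayed bound and the size of the table.*

*Proof.* We first balance $\tau$. For a formula $A$ with $|A|\le6$, put $A^*\equiv A$. Otherwise write $A\equiv\xi\{C\}$ with $|A|/3<|C|\le2|A|/3$. Such a $C$ is found by repeatedly descending into the larger immediate subformula. Put

$$
A^*\ \equiv\ (\xi\{\bot\})^*\ \vee\ \big(C^*\wedge(\xi\{\top\})^*\big).
$$

Each of $C$, $\xi\{\bot\}$ and $\xi\{\top\}$ has size at most $5|A|/6$. The recursion therefore has depth $O(\log|A|)$, and $|A^*|$ is polynomial in $|A|$.

There is a KS derivation from $A^*$ to $A$ of polynomial size. Inductively we reach $\xi\{\bot\}\vee(C\wedge\xi\{\top\})$. Weakening takes the first disjunct to $\xi\{C\}$. Switches and $=$ move $C$ into the context in the second disjunct, giving $\xi\{C\wedge\top\}=\xi\{C\}$. A generic contraction then gives $A$.

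It remains to guide $\tau^*$. Say that $A$ is *tabulated on* a set $\mathcal A$ of assignments if each subformula occurrence of $A$ agrees on $\mathcal A$ with a given diagram of width at most $W$. We claim that, if $A$ is true and tabulated on $\mathcal A$, then $A^*$ has a guide of cost $O(\log|A|\cdot\log W)$ that is correct for all assignments in $\mathcal A$.

If $|A|\le6$, guide each disjunction by the diagram of its first disjunct. Choose that disjunct if it is true, and the second otherwise. Assignments in $\mathcal A$ then reach only true subformulae, and the cost is at most $5\log W$.

If $|A|>6$, guide the outermost disjunction of $A^*$ by the diagram of $C$, choosing the first disjunct on output $0$ and the second on output $1$. This splits $\mathcal A$ into $\mathcal A_0$ and $\mathcal A_1$. Replacing $C$ by its truth value changes the value of no remaining subformula. Hence $\xi\{\bot\}$ is true and tabulated on $\mathcal A_0$, while $C$ and $\xi\{\top\}$ are true and tabulated on $\mathcal A_1$. The claim follows by induction, since each level of the recursion adds at most $\log W$ to the cost.

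Apply the claim to $\tau$ and the set of all assignments. Thm. 4.2 gives a KS proof of $\tau^*$, to which we append the derivation from $\tau^*$ to $\tau$. The two simplified bounds follow from $\beta(n,c)\le\min\{(8n)^c,8^n\}$. ∎

The first simplified bound is quasipolynomial in the size of the compressed table, which answers Question 1.1. The second recovers the polynomial simulation of ordinary truth tables from [Das15].

## 6. Quasipolynomial simulations of refutation systems

Throughout this section $\Gamma$ is an unsatisfiable CNF in $x_1,\dots,x_n$. To simulate a refutation of $\Gamma$ is to give a proof of the DNF $\bar\Gamma$.

### 6.1. Search trees

**Definition 6.1.** A *search tree* for $\Gamma$ is a finite tree whose internal nodes are labelled by diagrams, with one child for each output, and whose leaves are labelled by clauses of $\Gamma$. Every assignment must falsify the clause at the leaf to which the diagrams direct it. The *cost* is defined as for guides.

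**Theorem 6.2.** *If $\Gamma$ has a search tree of cost at most $c$, where $c\ge1$, then $\bar\Gamma$ has a KS proof of size $(|\Gamma|\cdot n^c)^{O(1)}$. It can be constructed in time polynomial in this bound and the size of the tree.*

*Proof.* Read each internal node as a disjunction, and each leaf labelled $C$ as the conjunction $\bar C$. This gives a formula $\tau$, for which the diagrams of the tree form a correct guide of cost at most $c$.

The number of children of a node is at most the width of its diagram. By induction on the tree there are at most $2^c$ leaves, so $|\tau|\le2^c|\Gamma|$. Apply Thm. 4.2, using $\beta(n,c)\le n^{4c}$.

Up to $=$, the formula $\tau$ is a disjunction of terms of $\bar\Gamma$. Contract repeated terms and introduce missing ones by weakening. ∎

**Corollary 6.3.** *Suppose that a deterministic algorithm finds a falsified clause of $\Gamma$ on every assignment, making $p$ passes in the order $x_1,\dots,x_n$ and keeping $s$ bits of memory, where $p,s\ge1$. Then $\bar\Gamma$ has a KS proof of size $(|\Gamma|\cdot n^{ps})^{O(1)}$.*

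The algorithm may be nonuniform. Its transitions may depend arbitrarily on the pass and the position, and its answer on the final contents of its memory.

*Proof.* Each pass, started with given memory contents, is a diagram of width at most $2^s$. These diagrams form a search tree of depth $p$ and cost at most $ps$. ∎

**Example 6.4 (The pigeonhole principle).** Let $\Gamma$ state that each of $k+1$ pigeons occupies at least one of $k$ holes and that no hole contains two pigeons. There is one variable for each pigeon and hole. In any order, a diagram of width $k+2$ can count the true variables in a given set, stopping at $k+1$.

First ask whether at most $k$ variables are true.

- If so, maintain a set $X$ of pigeons that together have fewer than $|X|$ true variables. One query identifies a half of $X$ with the same property. We end at a pigeon with no hole.
- If not, maintain a set $Y$ of holes that together have more than $|Y|$ true variables, and halve it in the same way. We end at a hole with at least two pigeons. A last diagram, of width $O(k^2)$, names two of them.

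The cost is $O(\log^2k)$, so Thm. 6.2 gives KS proofs of size $k^{O(\log^2k)}$. This recovers the quasipolynomial upper bound of [Das14].

### 6.2. OBDD refutations

**Definition 6.5.** An *OBDD refutation* of $\Gamma$, of length $S$ and width $W$, is a sequence of Boolean functions $f_1,\dots,f_S$, called *lines*. Each is given by a diagram of width at most $W$ in our fixed order, and $f_S$ is constantly false. Each line is either *initial*, meaning that it is a clause of $\Gamma$, or is implied by the conjunction of at most two specified earlier lines, its *premisses*. A clause may be listed repeatedly.

The refutation

- is *tree-like* if each line is used at most once as a premiss;
- is *conjunctive* if each noninitial line is exactly the conjunction of two premisses;
- has *space* $\sigma\ge1$ if, for every $t$, at most $\sigma$ of the first $t$ lines are premisses of lines after the $t$-th.

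These refutations include those of the usual system OBDD($\wedge$, weakening), and so those that use existential projection. The conjunctive ones are the dag-like refutations of OBDD($\wedge$).

**Lemma 6.6.** *An OBDD refutation of length $S$ yields a search tree whose diagrams are lines of the refutation, and whose depth is*

1. *$O(\log S)$, if the refutation is tree-like;*
2. *$O(\log^2S)$, if it is conjunctive;*
3. *$O(\sigma\log S)$, if it has space $\sigma$.*

*Proof.* Fix an assignment. We describe how to find a false initial line by asking for the values of lines. Branches that no assignment follows may be labelled arbitrarily. Note that a false noninitial line has a false premiss.

(1) We use the argument of [IPU94]. Maintain a false line $f$, initially $f_S$, together with its derivation tree, from which the subtrees of lines found to be true have been deleted. Following false premisses from $f$ shows that one of the $m$ remaining initial lines is false.

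If $m=1$, we have found it. Otherwise descend from $f$, always into a subtree with the most remaining initial lines, to the first line $g$ whose subtree has at most $2m/3$ of them. That subtree has more than $m/3$ of them. Ask for $g$. If it is false, replace $f$ by $g$; if it is true, delete its subtree. In both cases $m$ shrinks to at most $2m/3$.

(2) Each line $f$ is the conjunction of the set $\mathrm{cl}(f)$ of clauses from which it is derived. Maintain a false line $f$ and a set $K\subseteq\mathrm{cl}(f)$ containing every false clause of $\mathrm{cl}(f)$. Initially $f=f_S$ and $K=\mathrm{cl}(f_S)$.

Form a path $f=g_0,g_1,\dots,g_r$ ending at an initial line, where $g_{i+1}$ is a premiss of $g_i$ that maximises $|K\cap\mathrm{cl}(g_{i+1})|$. If $g_i$ is true then so is $g_{i+1}$. Binary search therefore finds the last false $g_i$ in $O(\log S)$ queries.

If $i=r$, we are done. Otherwise $g_{i+1}$ is true, so the other premiss $f'$ of $g_i$ is false. Continue with $f'$ and

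$$K'=\big(K\cap\mathrm{cl}(f')\big)\setminus\mathrm{cl}(g_{i+1}).$$

This set contains every false clause of $\mathrm{cl}(f')$, since all clauses of $\mathrm{cl}(g_{i+1})$ are true. It is disjoint from $K\cap\mathrm{cl}(g_{i+1})$ and no larger than that set, so $|K'|\le|K|/2$. Since $K$ always contains a false clause, there are at most $1+\log S$ rounds.

(3) For $t<S$, let $M_t$ consist of those of the first $t$ lines that are premisses of lines after the $t$-th. Put $M_S=\{f_S\}$. With at most $\sigma$ queries we can test whether all lines of $M_t$ are true. This holds for $M_0=\emptyset$ and fails for $M_S$.

Binary search finds a $t$ for which it holds at $t-1$ and fails at $t$. As $M_t\subseteq M_{t-1}\cup\{f_t\}$, the line $f_t$ is false. Any premisses of $f_t$ lie in $M_{t-1}$ and are true. Hence $f_t$ is initial. ∎

**Theorem 6.7.** *Let $\Gamma$ have an OBDD refutation of length $S$ and width $W$, in a single variable order. Then $\bar\Gamma$ has a KS proof of size*

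$$
|\Gamma|^{O(1)}\cdot n^{O(h\log W)},
\qquad
h=\begin{cases}
\log S&\text{if the refutation is tree-like},\\
\log^2S&\text{if it is conjunctive},\\
\sigma\log S&\text{if it has space }\sigma.
\end{cases}
$$

*In particular, KS quasipolynomially simulates tree-like OBDD($\wedge$, weakening), dag-like OBDD($\wedge$), and dag-like OBDD($\wedge$, weakening) in polylogarithmic space.*

*Proof.* The search tree of Lemma 6.6 has cost $O(h\log W)$, and can be constructed in time polynomial in $2^h$ and the size of the refutation. Apply Thm. 6.2. ∎

### 6.3. Cutting planes

The lines of a cutting planes refutation [CCT87] are integer inequalities $\sum_i a_ix_i\ge b$. Over $0/1$ values, each line is equivalent to a clause of $\Gamma$ or is implied by at most two earlier lines. This is all that we use, so the next result also holds for the semantic version of the system with two premisses.

**Corollary 6.8.** *Let $\Gamma$ have a cutting planes refutation of length $S$ in which every line satisfies $\sum_i|a_i|\le L$. If the refutation is tree-like, then $\bar\Gamma$ has a KS proof of size*

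$$|\Gamma|^{O(1)}\cdot n^{O(\log S\cdot\log L)} .$$

*If it is dag-like with space $\sigma$, the same holds with $\sigma\log S$ in place of $\log S$.*

*Proof.* As observed in [AKV04], such lines have small diagrams. The partial sums of $\sum_i a_ix_i$ lie in an interval containing at most $L+1$ integers, so each line has a diagram of width at most $L+1$ in any order. Apply Thm. 6.7. ∎

Other kinds of line may be mixed in. A linear congruence modulo $m$ has width at most $m$ in any order, and any Boolean combination of $k$ lines of width $W$ has width at most $W^k$. The tree-like simulation thus remains quasipolynomial when each line combines polylogarithmically many inequalities and congruences, with polynomially bounded coefficients and moduli.

### 6.4. The role of the variable order

Our proofs use the common order in Lemma 3.5, where both diagrams must split at the same position. The following observation shows that the restriction is unlikely to be removable from Thm. 6.2.

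**Proposition 6.9.** *Suppose that $\bar\Gamma$ has KS proofs of quasipolynomial size whenever $\Gamma$ has a search tree of depth two whose diagrams have width $O(|\Gamma|)$ and may use different variable orders. Then $\mathrm{coNP}\subseteq\mathrm{NTIME}(2^{\log^{O(1)}N})$, where $N$ is the input length.*

*Proof.* Given any CNF $\Delta$, rename the occurrences of each variable $x$ as distinct variables $x^1,\dots,x^k$. Add the two clauses expressing $x^j\leftrightarrow x^{j+1}$ for each $j<k$. The resulting CNF $\Gamma$ has linear size, and is unsatisfiable exactly when $\Delta$ is.

One diagram reads the variables clause by clause and outputs the first falsified renamed clause, if there is one. If there is none, a second diagram reads the copies of each original variable consecutively and outputs the first falsified added clause. Both have width $O(|\Gamma|)$.

When $\Delta$ is unsatisfiable these form a search tree for $\Gamma$. A KS proof of $\bar\Gamma$ of quasipolynomial size would then certify that $\Delta$ is unsatisfiable. ∎

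Some dependence on the number of passes is also unavoidable under the same complexity assumption. For every unsatisfiable CNF, a falsified clause can be found with logarithmic memory by testing one clause in each pass.

## 7. Conclusions

We have shown that the simulation of truth tables in KS survives their compression by OBDDs in a common order, at quasipolynomial cost. The same construction simulates several refutation systems that can count. In each case the proof first distributes and copies, and then weakens and contracts. The work lies in choosing the intermediate formula, after which the bound on flows from [Das15] applies directly.

The method also gives a way of finding KS proofs without designing derivations. It suffices to give a deterministic algorithm that finds a falsified clause using few passes, in one order, and little memory.

Our bounds are quasipolynomial for two reasons. Each diagram is unfolded through $\log n$ levels of recursion, and the widths of the diagrams on a branch are multiplied together. We do not know whether the simulations can be made polynomial. Nor do they cover large coefficients, or unrestricted reuse of lines in the presence of weakening.

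**Question 7.1.** Does KS quasipolynomially simulate dag-like OBDD($\wedge$, weakening) in a single order, or at least dag-like cutting planes with polynomially bounded coefficients?
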